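\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{mathtools,amsthm,amsfonts}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pr}[1]{\Pr\left[#1\right]}
\newcommand{\I}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\E}{\mathcal{E}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\jhat}{{\hat\jmath}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}

\title{A Margin Argument for Selective Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A selective learner watches an arbitrary sequence of $n$ data points, stops when it likes, and commits to one model from a class $\L$ for a future window of its choice. Qiao and Valiant~\cite{QV21} proved that its expected excess risk on that window can be made $O((\log\log|\L| + \log\log n)/\log n)$. Their proof is a reduction to the regret bound of exponential weights.

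We give a direct, elementary proof that uses no regret bound. The algorithm is empirical risk minimization with one random bonus per model. The analysis is a telescoping sum, together with the fact that the winning model has a clear lead with probability at least $1/e$. The same inequality gives the $O(\sqrt{\log|\L|/\log n})$ bound for bounded-recall learners, which previously needed a separate proof through Bregman divergences and self-concordance. We also show that the $\log\log n$ term cannot be removed.
\end{abstract}

\section{Introduction}

Consider a learner that sees labeled data arrive one point at a time and must eventually deploy a single model. Nothing is assumed about how the data are generated. In exchange, the learner decides when the deployment starts and how long it lasts. It is then compared with the best model for that period. This is the \emph{selective learning} problem of~\cite{QV19,QV21}.

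The natural approach is empirical risk minimization (ERM): choose a random window $V$, and deploy the model that did best on an interval $U$ just before it. As shown in~\cite{QV19}, ERM with $|U|=|V|$ can suffer a constant excess risk with only $\Theta(\log n)$ models. Qiao and Valiant~\cite{QV21} attributed this to near-ties between the models, and obtained their much stronger guarantee by simulating an online learning algorithm at a random timescale.

In this work we keep ERM and remove the near-ties. The intuition is as follows. Call the extra cost of using one model on $U\cup V$, rather than the best model on each part, the \emph{defect}. If the winner on $U$ has a clear lead and yet does badly on $V$, then no model is good on both parts, so the defect is large. But when the sequence is assembled by merging adjacent intervals, the defects add up to at most its length. This one budget is shared by all timescales, so a random window has a small defect. It remains to give the winner a clear lead, and a small random bonus does that.

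\subsection{Problem Setting}

We identify each model with its loss function on the space $\Z$ of labeled data points. Thus $\L=\{\ell_1,\ldots,\ell_m\}$ with $\ell_j:\Z\to[0,1]$. We assume $m,n\ge2$ and write $[n]=\{1,\ldots,n\}$. In asymptotic notation, $\log\log x$ stands for $\max\{1,\log\log x\}$.

\begin{problem}[Selective Learning~\cite{QV19,QV21}]
A sequence $z\in\Z^n$ is fixed in advance and revealed in order. Exactly once, after seeing $z_1,\ldots,z_t$ for some $0\le t<n$, the learner names a nonempty window $V=\{t+1,\ldots,t+w\}\subseteq[n]$ and a model $\ell_\jhat$. Its excess risk is
\[
    \frac1w\sum_{s\in V}\ell_\jhat(z_s)-\min_{j\in[m]}\frac1w\sum_{s\in V}\ell_j(z_s).
\]
\end{problem}

\begin{definition}[Restricted Learners~\cite{QV21}]
A learner is \emph{non-adaptive} if its window does not depend on the data. It is \emph{bounded-recall} if, in addition, its choice of model for a window of length $w$ uses only the $w$ data points preceding the window.
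\end{definition}

\subsection{Overview of Results}

\paragraph{A direct proof of the upper bound.} Our main contribution is a new proof of the following theorem.

\begin{theorem}[{\cite[Theorem 1]{QV21}}]\label{thm:main}
There is a non-adaptive learner whose expected excess risk, for every finite class $\L$ and every sequence of length $n$, is $O\left(\frac{\log\log|\L|+\log\log n}{\log n}\right)$.
\end{theorem}

Section~\ref{sec:erm} contains the whole proof and relies on no outside result. It gives the explicit bound $e\,(4\ln(2B)+1)/\ln n$, where $B=\lceil\ln m\cdot\ln n\rceil$.

\paragraph{Bounded recall as a special case.} Our algorithm trains on an interval at least $B$ times as long as its window. Setting $B=1$ in the same analysis gives the other upper bound on the excess risk in~\cite{QV21}.

\begin{theorem}[{\cite[Theorem 3]{QV21}}]\label{thm:recall}
There is a bounded-recall learner whose expected excess risk is always $O\left(\sqrt{\log|\L|/\log n}\right)$. In particular, this holds for the bounded-recall exponential weights algorithm of~\cite{QV21} with a suitable parameter $\alpha=\Theta(\sqrt{\log n\cdot\log|\L|})$.
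\end{theorem}

We deduce Theorem~\ref{thm:recall} in Section~\ref{sec:recall}.

\paragraph{A matching lower bound.} As a supplement, we show that both terms in Theorem~\ref{thm:main} are needed.

\begin{theorem}\label{thm:lower}
Fix $m,n\ge2$ and a learner. If the learner is non-adaptive, or if $m\ge8\ln(2n)$, then on some instance with $m$ models and $n$ data points its expected excess risk is $\Omega\left(\min\left\{\frac{\log\log m+\log\log n}{\log n},1\right\}\right)$.
\end{theorem}

The earlier lower bound~\cite[Theorem 2]{QV21} has no $\log\log n$ term, and for adaptive learners it requires $m\ge n^{\omega(\log\log n)}$. The proof of Theorem~\ref{thm:lower} is independent of the rest of the paper and appears in Appendix~\ref{sec:lower}.

\subsection{Related Work}

The closest work is~\cite{QV21}. Its proof of Theorem~\ref{thm:main} treats blocks of data as the rounds of an experts problem, applies the regret bound of exponential weights, and telescopes the optimal losses across timescales. We keep its idea of training on an interval much longer than the window, and a form of its telescoping. Predicting at a random timescale goes back to Drucker~\cite{Dru13}; see~\cite{FKT17} for a related lemma and~\cite{LQ25} for a recent extension. The superadditivity of the optimal loss was used in~\cite{QV19} under the name concatenation-concavity. Telescoping over a tree of large degree, again with a no-regret algorithm at each node, underlies the swap regret bounds of~\cite{DDFG24,PR24}.

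Randomly perturbing ERM is due to Hannan~\cite{Han57}. Exponential perturbations, and the use of memorylessness to give the leader a margin, come from the analysis of follow-the-perturbed-leader by Kalai and Vempala~\cite{KV05}. Our sum over siblings is a relative of their ``be the leader'' argument. That random weights separate the winner from the runner-up is also the theme of the isolation lemma~\cite{MVV87}.

\subsection{Discussion}

\paragraph{What is simpler.} The earlier proof of Theorem~\ref{thm:main} is short once the regret bound is granted, but that bound has its own proof, through a log-sum-exp potential and Hoeffding's lemma. Here that layer disappears, along with the simulation of an experts problem. Two choices make this possible. First, the bonus is applied to every data point and is the same at every timescale, so one superadditive function accounts for the entire sequence. Second, we bound the excess risk on each \emph{individual} window by its defect. We never need the leader to be stable, because the defect pays for the window when a clear leader is overtaken. This is why the argument also covers $B=1$, where the experts problem would have only two rounds and a regret bound would be of no use.

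\paragraph{An open problem.} Theorem~\ref{thm:lower} closes the gap left in~\cite{QV21} for non-adaptive learners, even when $m=2$. We do not determine the optimal rate for adaptive learners with $m<8\ln(2n)$.

\section{The Perturbed ERM Algorithm}\label{sec:erm}

In this section we describe the algorithm and prove Theorem~\ref{thm:main}. The parameters are an integer $1\le B\le n/2$ and a real number $\alpha\ge B$. Theorem~\ref{thm:main} uses only $\alpha=B$.

Let $d=\lfloor\log_{2B}n\rfloor$ and $N=(2B)^d$. Split $[N]$ recursively into $2B$ equal intervals. This gives a tree with root $[N]$ at level $0$ and singletons at level $d$. For a non-root node $V$, let $U_V$ be the union of its siblings to the left. Call $V$ \emph{late} if $|U_V|\ge B|V|$. Exactly half of the nodes at each of the levels $1,\ldots,d$ are late.

\begin{algorithm2e}[H]
    \caption{Perturbed ERM}\label{alg:erm}
    \KwIn{Models $\ell_1,\ldots,\ell_m$, a stream $z\in\Z^n$, and parameters $B,\alpha$.}
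    Draw independent exponential bonuses $\xi_1,\ldots,\xi_m$ with mean $1/\alpha$\;
    Draw a uniform level in $[d]$, and then a uniform late node $V$ at that level\;
    Read the data points that precede $V$\;
    Let $\jhat$ minimize $\sum_{s\in U_V}(\ell_j(z_s)-\xi_j)$ over $j\in[m]$\;
    Output $\ell_\jhat$ for the window $V$\;
\end{algorithm2e}

Let $\xi_{\max}=\max_j\xi_j$. Besides independence, we use two facts about the bonuses: for all $j\in[m]$ and all real $c$,
\begin{equation}\label{eq:bonus}
    \pr{\xi_j\ge c}\le e\cdot\pr{\xi_j\ge c+1/\alpha}
    \qquad\text{and}\qquad
    \Ex{\xi_{\max}-\xi_j}\le\frac{\ln m}{\alpha}.
\end{equation}
The first holds because $\pr{\xi_j\ge c}=\min\{1,e^{-\alpha c}\}$. For the second, a union bound gives $\Ex{\xi_{\max}}\le\int_0^\infty\min\{1,me^{-\alpha x}\}\,\mathrm{d}x=(1+\ln m)/\alpha$.

Define the \emph{score} of model $j$ on a possibly empty interval $I$, the best score on $I$, and the \emph{defect} of a non-root node $V$ by
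\[
    S_j(I)=\sum_{s\in I}(\ell_j(z_s)-\xi_j),\qquad
    F(I)=\min_jS_j(I),\qquad
    D(V)=F(U_V\cup V)-F(U_V)-F(V).
\]
If model $k$ has the best score on $U_V\cup V$, then
\begin{equation}\label{eq:defect}
    D(V)=\bigl[S_k(U_V)-F(U_V)\bigr]+\bigl[S_k(V)-F(V)\bigr],
\end{equation}
and both brackets are non-negative. The first lemma says that a random window has a small defect.

\begin{lemma}\label{lem:budget}
For any fixed bonuses, the random window of Algorithm~\ref{alg:erm} satisfies $\Ex{D(V)/|V|}\le2/d$.
\end{lemma}

\begin{proof}
The defects of the children $V$ of a node $P$ telescope to $F(P)-\sum_VF(V)$. Summing over all internal nodes $P$ gives
\[
    \sum_{V\ne[N]}D(V)=F([N])-\sum_{s=1}^NF(\{s\})\le N(1-\xi_{\max})+N\xi_{\max}=N.
\]
The lemma follows because defects are non-negative and each late node $V$ is drawn with probability $2|V|/(dN)$.
\end{proof}

The second lemma says that a small defect forces a small excess risk. When the winner has a clear lead, one of the two brackets in~\eqref{eq:defect} pays for its excess risk.

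\begin{lemma}\label{lem:margin}
Fix a late node $V$, and let $r_j\in[0,1]$ be the excess risk of $\ell_j$ on $V$. Over the random bonuses,
\[
    \Ex{r_\jhat}\le e\left(\frac{\alpha}{B}\cdot\frac{\Ex{D(V)}}{|V|}+\frac{\ln m}{\alpha}\right).
\]
\end{lemma}

\begin{proof}
Write $U=U_V$ and fix $j^*$ with $r_{j^*}=0$. Let $\E$ be the event that $S_j(U)\ge S_\jhat(U)+|U|/\alpha$ for every $j\ne\jhat$.

\paragraph{A clear lead is likely, whoever wins.} Fix $j$ and all bonuses other than $\xi_j$. Let $c$ be the real value of $\xi_j$ at which $S_j(U)$ would tie with the best of the other scores. Then $\jhat=j$ requires $\xi_j\ge c$, while $\xi_j\ge c+1/\alpha$ guarantees both $\jhat=j$ and $\E$. By~\eqref{eq:bonus}, $\pr{\jhat=j}\le e\cdot\pr{\jhat=j\text{ and }\E}$. Multiplying by $r_j$ and summing over $j$ gives $\Ex{r_\jhat}\le e\cdot\Ex{r_\jhat\,\I{\E}}$.

\paragraph{With a clear lead, the defect pays.} Suppose that $\E$ holds, and take $k$ as in~\eqref{eq:defect}. If $k\ne\jhat$, the first bracket gives $D(V)\ge|U|/\alpha\ge(B/\alpha)|V|\,r_\jhat$. If $k=\jhat$, the second gives $D(V)\ge S_\jhat(V)-S_{j^*}(V)=|V|(r_\jhat-\xi_\jhat+\xi_{j^*})$. Since $\alpha\ge B$, in both cases
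\[
    r_\jhat\,\I{\E}\le\frac{\alpha}{B}\cdot\frac{D(V)}{|V|}+(\xi_{\max}-\xi_{j^*}).
\]
This also holds outside $\E$, as the right-hand side is non-negative. Taking expectations and applying~\eqref{eq:bonus} completes the proof.
\end{proof}

The window and the bonuses are independent, so Lemmas~\ref{lem:budget} and~\ref{lem:margin} bound the expected excess risk of Algorithm~\ref{alg:erm} by
\begin{equation}\label{eq:main}
    e\left(\frac{2\alpha}{Bd}+\frac{\ln m}{\alpha}\right).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\alpha=B=\lceil\ln m\cdot\ln n\rceil$. If $2B\le n$, then $d\ge\frac12\log_{2B}n$, and~\eqref{eq:main} is at most
\[
    e\cdot\frac{4\ln(2B)+1}{\ln n}=O\left(\frac{\log\log m+\log\log n}{\log n}\right).
\]
If $2B>n$, this bound exceeds $1$ and every learner meets it.
\end{proof}

\section{The Bounded-Recall Case}\label{sec:recall}

We now read Theorem~\ref{thm:recall} off the same inequality.

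\begin{proof}[Proof of Theorem~\ref{thm:recall}]
Take $B=1$, so that $d=\lfloor\log_2n\rfloor$. The window is a right child in a binary tree and $U_V$ is its left sibling, so Algorithm~\ref{alg:erm} is bounded-recall. With $\alpha=\sqrt{2d\ln m}\ge1$, the bound~\eqref{eq:main} is at most $10\sqrt{(\ln m)/d}$.

The bounded-recall exponential weights algorithm~\cite[Algorithm 1]{QV21} draws the same window. It picks model $j$ with probability proportional to $e^{-\alpha u_j}$, where $u_j$ is the average loss of $\ell_j$ on $U_V$. By the standard Gumbel-max trick, this is Algorithm~\ref{alg:erm} with bonuses $\xi_j=-(\ln X_j)/\alpha$, where the $X_j$ are independent exponentials with mean $1$. Indeed, minimizing $u_j-\xi_j$ means minimizing $X_je^{\alpha u_j}$, and these are independent exponentials with rates $e^{-\alpha u_j}$.

It remains to check~\eqref{eq:bonus} for these bonuses. We have $\pr{\xi_j\ge c}=g(e^{-\alpha c})$ for $g(x)=1-e^{-x}$, and $g(x)\le e\cdot g(x/e)$ since $g$ is concave with $g(0)=0$. Also, $\min_jX_j$ is distributed as $X_1/m$, so $\Ex{\xi_{\max}-\xi_j}=(\ln m)/\alpha$. Hence~\eqref{eq:main} applies unchanged.
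\end{proof}

\appendix

\section{Proof of the Lower Bound}\label{sec:lower}

As in~\cite{QV19,QV21}, we generate losses from a random tree. As in~\cite{QV21}, each model gets an independent copy, and the learner is compared with a lucky model. The random process is different: it is a fractal percolation, in which each node is spoiled with a small probability.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\lambda=\lfloor\log_2m\rfloor$, and let $d$ now be the least positive integer with $(\lambda d)^d>n$. Put $b=\lambda d\ge2$ and $p=1/(4d)$. We construct a random instance on which the expected excess risk is at least $1/(128d)$ for every fixing of the learner's coins. By averaging, the randomized learner has at least this expected excess risk on some fixed instance.

This suffices. If $d=1$, the bound is a constant. Otherwise $x=d-1\ge d/2$ satisfies $x\ln\lambda+x\ln x\le\ln n$. Hence $1/x\ge\ln\lambda/\ln n$ and $1/x=\Omega(\log\log n/\log n)$, which together give the stated rate.

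\paragraph{The hard instance.} Form the $b$-ary tree of intervals on $[b^d]\supseteq[n]$. For each model $j$, \emph{mark} each non-root node with probability $p$, all independently. Let $\ell_j(z_s)=1$ if some node containing $s$ is marked for $j$, and $\ell_j(z_s)=0$ otherwise. These losses are realized under the zero-one loss by taking the loss vector in $\{0,1\}^m$ as the $s$-th example, $0$ as its label, and the $j$-th coordinate as the $j$-th model.

\paragraph{Many models are clean when the learner stops.} Call model $j$ \emph{clean} at time $t$ if $t=0$ or $\ell_j(z_t)=0$. Call $t$ \emph{good} if more than $m/2$ models are clean. At a fixed time, the models fail to be clean independently, each with probability at most $dp=1/4$. So a fixed time is bad with probability at most $1/2$ by Markov's inequality, and at most $e^{-m/8}$ by Hoeffding's inequality. The learner therefore stops at a good time with probability at least $1/2$. For a non-adaptive learner this is the first bound. For $m\ge8\ln(2n)$ it follows from the second and a union bound over all times.

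Condition on the learner stopping at a good time $t$, and on the marks of all nodes that meet $\{1,\ldots,t\}$. Call these nodes \emph{exposed}. Their marks determine the decision to stop, the window $V$ and the model $\jhat$. All other marks remain independent, each present with probability $p$. An exposed node that meets $V$ contains $t$, so it is unmarked for every clean model.

\paragraph{Some clean model is lucky.} Call the largest nodes contained in $V$ \emph{special}. They are consecutive and unexposed, and they exclude the root because $b^d>n$. There are fewer than $2b$ of them, since otherwise $V$ would contain a larger node. They cover at least a third of $V$, since the part left over at each end is shorter than one special node.

Call a model \emph{lucky} if it is clean, differs from $\jhat$, and has no marked special node. There are at least $\lfloor m/2\rfloor\ge m/3$ clean models other than $\jhat$. Each is lucky independently, with probability at least
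\[
    (1-p)^{2b}\ge(1-2dp)^{\lambda}=2^{-\lambda}\ge1/m.
\]
Thus a lucky model exists with probability at least $1-e^{-1/3}>1/4$.

\paragraph{A lucky model beats the learner.} Condition further on the marks of the special nodes for all models other than $\jhat$. Suppose that a lucky model exists, and let $j$ be the first one. Take $s\in V$, and let $u\le d$ be the number of unexposed non-root nodes containing $s$. The conditional expectation of $\ell_\jhat(z_s)$ is at least $1-(1-p)^u$. That of $\ell_j(z_s)$ equals $1-(1-p)^{u-1}$ if $s$ lies in a special node, and $1-(1-p)^u$ otherwise. The difference is never negative, and on at least a third of $V$ it is at least $p(1-p)^{u-1}\ge3p/4$. So the conditional expected excess risk is at least $p/4$.

Since the excess risk is always non-negative, its overall expectation is at least $\frac12\cdot\frac14\cdot\frac p4=\frac1{128d}$.
\end{proof}

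\end{document}
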